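\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sS}{\mathsf S}
\newcommand{\Riid}{R_{\mathrm{iid}}}
\newcommand{\Rwn}{R_{\mathrm{wn}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The White Noise Approximation Needs No Smoothness}
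\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that sampling from a density and observing it in Gaussian white noise are equally informative, up to constant factors, for every composite testing problem and every bounded estimation problem with an $L_p$ loss. The densities need only be bounded above and away from zero, so the result covers rough and sparsely sampled classes for which asymptotic equivalence fails. We also prove a comparison theorem with no boundedness assumption: the sample complexity of a composite testing problem is controlled by the one-sample Hellinger distances between null mixtures and alternative mixtures.
\end{abstract}

\section{Introduction}

How many samples are needed to decide between two classes of distributions is a basic question of statistics and learning theory. When both classes are convex, the answer is given by their Hellinger distance \cite{LeCam73,Birge84}. Many problems of interest are not convex, among them goodness of fit, tolerant testing, and deciding whether a hypothesis class fits the data. The general bounds for such problems are either stated in terms of the law of the entire sample \cite{BBBY12} or leave a quadratic gap \cite{GKK23,BDF26}, and sharp results are obtained one problem at a time. A common practice is to solve the problem in Gaussian white noise, where only Euclidean geometry matters, and then to redo the analysis for samples.

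The rigorous basis for this practice is asymptotic equivalence. Nussbaum \cite{Nussbaum96} proved that sampling and a white noise model can asymptotically simulate each other when the densities on $[0,1]$ are bounded away from zero and have H\"older smoothness above $1/2$; see also \cite{BrownLow96,BCLZ04,RSH18}. Brown and Zhang \cite{BrownZhang98} showed that this fails at smoothness $1/2$. The corresponding theorem for distributions on $N$ points \cite{Carter02} needs more than $N^2$ samples, whereas property testing is mostly concerned with at most $N$. Yet rates computed separately in the two models keep agreeing outside the range of these theorems. Examples include goodness of fit \cite{IngsterSuslina03,Paninski08}, quadratic functionals \cite{BickelRitov88,DonohoNussbaum90}, and likelihood-free testing \cite{GerberPolyanskiy24}. To our knowledge, it has remained open whether they must agree.

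We prove that they must, for arbitrary classes of densities bounded above and away from zero. Both hypotheses may be composite, and no smoothness, convexity, or entropy condition is imposed. The proof does not simulate one model by the other, which is impossible in this generality. Appendix~\ref{app:applications} applies the result to estimating the best error of a hypothesis class, and Appendix~\ref{app:limits} describes its limits.

\section{Main results}

Let $\mu$ be a probability measure on $\X$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. The unknown is a probability density $f\in L_2(\mu)$. In the \emph{sampling model} we observe $n$ independent draws from $f$. In the \emph{white noise model} with precision $t$ we observe
\[
Y(g)=\langle f,g\rangle+t^{-1/2}W(g),\qquad g\in L_2(\mu),
\]
where $W$ is a centered Gaussian process with $\E W(g)W(g')=\langle g,g'\rangle$. For finite $\X$ this is the Gaussian sequence model.

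Given nonempty classes of densities $\F_0$ and $\F_1$, a randomized test \emph{succeeds} if it errs with probability at most $1/3$ under every member of either class. Let $n^\star$ be the smallest sample size, and $t^\star$ the infimum of the precisions, at which some test succeeds.

\begin{theorem}[Testing]\label{thm:test}
The following hold for all $\F_0$ and $\F_1$.
\begin{enumerate}
\item[(a)] If $f\le B$ for all $f\in\F_0\cup\F_1$, then $n^\star\le 300Bt^\star+1$.
\item[(b)] If $f\ge b>0$ for all $f\in\F_0$, then $t^\star\le 1200\,n^\star/b$.
\item[(c)] With no further assumption, $t^\star\le 45000\,(n^\star)^2$.
\end{enumerate}
Each bound is optimal up to a universal constant.
\end{theorem}

The number $t^\star$ depends only on the pairwise $L_2$ distances between the densities. Under the assumptions of (a) and (b), these distances therefore determine $n^\star$ up to a factor $O(B/b)$. Note that (b) asks nothing of the alternatives.

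For estimation, a \emph{target} assigns to each $f$ in a class $\F$ a real function $T_f$ on a finite measure space $(\mathcal Z,\nu)$, with $\sup_{f,z}|T_f(z)|<\infty$. This includes real functionals, vectors of any dimension, and a bounded density itself. For $1\le p<\infty$, the risk of an estimator is
\[
R_f(\widehat T)=\E_f\int|\widehat T-T_f|^p\dd\nu .
\]
Put $c_2=1$, and $c_p=2^p$ for $p\ne2$.

\begin{theorem}[Estimation]\label{thm:est}
The following hold for every class $\F$, every target, and every $n\ge1$.
\begin{enumerate}
\item[(a)] Suppose $f\ge b>0$ on $\F$. For every estimator $\widehat T$ that uses $n$ samples there is a white noise estimator $\widetilde T$ with precision $n/b$ such that
\[
R_f(\widetilde T)\le c_pR_f(\widehat T)\qquad\text{for all }f\in\F .
\]
\item[(b)] Suppose $f\le B$ on $\F$. For every white noise estimator $\widetilde T$ with precision $t$ there is an estimator $\widehat T$ that uses $n$ samples such that
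\[
R_f(\widehat T)\le \frac{c_pR_f(\widetilde T)}{\Prb(\Poi(Bt)\le n)}\qquad\text{for all }f\in\F .
\]
\end{enumerate}
\end{theorem}

Recall that $n$ is a median of $\Poi(n)$. Hence, when $b\le f\le B$ and $p=2$, the minimax risks of the two models satisfy
\begin{equation}\label{eq:sandwich}
\Rwn(n/b)\le \Riid(n)\le 2\Rwn(n/B).
\end{equation}
Because the theorem compares whole risk functions, it also transfers adaptive rates and oracle inequalities. With $p=1$ and a $\{0,1\}$-valued target, it transfers tests at every confidence level.

The last theorem compares two sampling models. Write $h(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and for a finitely supported prior $\pi$ write $P_\pi=\sum_\theta\pi_\theta P_\theta$.

\begin{theorem}[Comparison]\label{thm:compare}
Let $(P_\theta)$ and $(Q_\theta)$ be two dominated families of distributions indexed by $\Theta_0\sqcup\Theta_1$. Let $n_P^\star$ and $n_Q^\star$ be the sample complexities of testing $\Theta_0$ against $\Theta_1$ in the two families. Suppose that, for some $\kappa>0$,
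\begin{equation}\label{eq:hellinger}
h(Q_{\pi_0},Q_{\pi_1})\ge\kappa\,h(P_{\pi_0},P_{\pi_1})
\end{equation}
for all finitely supported priors $\pi_0$ on $\Theta_0$ and $\pi_1$ on $\Theta_1$. Then $n_Q^\star\le600\,n_P^\star/\kappa+1$.
\end{theorem}

For example, take a simple null $P_0$ and any dominated family of alternatives, with no bound on the likelihood ratios. Suppose each observation is kept with probability $\alpha$ and is otherwise replaced, without notice, by a draw from $P_0$. Then $Q_\theta=\alpha P_\theta+(1-\alpha)P_0$. For $u,v\ge0$, not both zero,
\[
\Bigl|\sqrt{\alpha v+(1-\alpha)u}-\sqrt u\Bigr|
=\frac{\alpha|v-u|}{\sqrt{\alpha v+(1-\alpha)u}+\sqrt u}
\ge\frac\alpha2\bigl|\sqrt v-\sqrt u\bigr| .
\]
So \eqref{eq:hellinger} holds with $\kappa=\alpha^2/4$, and every such goodness-of-fit problem tolerates this noise at the cost of a factor $O(\alpha^{-2})$ in the sample size.

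All three theorems follow from one statement about Bayes risks. Fix a finite index set $\Theta$. An \emph{experiment} $\sE$ is a family of densities $(q_\theta)_{\theta\in\Theta}$ with respect to a probability measure $m$. A \emph{cost} is a continuous function $\Phi:[0,\infty)^\Theta\to[0,\infty)$ with $\Phi(cw)=c\Phi(w)$ for $c\ge0$. An experiment acts on costs by
\[
(\sE\Phi)(w)=\int\Phi\bigl((w_\theta q_\theta(y))_{\theta\in\Theta}\bigr)\dd m(y).
\]
If $w$ is a prior, this is the expected cost of the posterior. The action is linear and monotone in $\Phi$, and it fixes the cost $|w|=\sum_\theta w_\theta$. By Fubini, observing $\sE$ and $\sF$ independently acts as the composition $\sE\sF=\sF\sE$.

Let $\sS$ be the experiment with one sample, so that $\sS^n$ has $n$ samples. Let $\Pi_\lambda=\sum_{k\ge0}\Prb(\Poi(\lambda)=k)\,\sS^k$ have a Poisson number of samples, and let $\sG_t$ be white noise with precision $t$. Then $\Pi_\lambda\Pi_{\lambda'}=\Pi_{\lambda+\lambda'}$ and $\sG_t\sG_{t'}=\sG_{t+t'}$. For $T\in\mathbb R^\Theta$ and a partition $\Theta=\Theta_0\sqcup\Theta_1$, we use the costs
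\[
V_T(w)=\min_{a\in\mathbb R}\sum_\theta w_\theta(T_\theta-a)^2,
\qquad
\rho(w)=\sqrt{w(\Theta_0)\,w(\Theta_1)} .
\]
Thus $\sE V_T(\pi)$ is the Bayes risk under squared loss, and $\sE\rho(\pi_0+\pi_1)$ is the Hellinger affinity between the two mixture laws of the data.

\begin{proposition}[Comparison of posterior costs]\label{prop:main}
Let $\Theta$ be finite. In (i)--(iii), let the experiments be generated by densities $(f_\theta)_{\theta\in\Theta}$ in $L_2(\mu)$. The following inequalities hold at every $w$ and for every $T$.
\begin{enumerate}
\item[(i)] If $f_\theta\ge b>0$ for all $\theta$, then $\sG_{n/b}V_T\le\sS^nV_T$.
\item[(ii)] If $f_\theta\le B$ for all $\theta$, then $\Pi_{Bt}V_T\le\sG_tV_T$ and $\Pi_{Bt}\rho\le\sG_t\rho$.
\item[(iii)] If $f_\theta\ge b>0$ for all $\theta\in\Theta_0$, then $\sG_{4\lambda/b}\rho\le\Pi_\lambda\rho$. Without this assumption, $\sG_{\lambda^2/2}\rho\le e\,\Pi_\lambda\rho$.
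\item[(iv)] If two families $(P_\theta)$ and $(Q_\theta)$ satisfy \eqref{eq:hellinger}, then their Poisson experiments satisfy $\Pi^Q_{\lambda/\kappa}\rho\le\Pi^P_\lambda\rho$.
\end{enumerate}
\end{proposition}

The closest earlier work is in information theory. By a theorem of Makur and Polyanskiy \cite{MakurPolyanskiy18}, an inequality for all the costs $V_T$ amounts to the less noisy order of K\"orner and Marton \cite{KornerMarton77}. This order is known to tensorize \cite{SutterRenes14,PolyanskiyWu17}, and comparisons with erasure channels have been used for reconstruction on graphs \cite{PolyanskiyWu20,AbbeBoix20}. We borrow the tensorization idea, with an entire density as the channel input. The statements about $\rho$ require less than the less noisy order, which is why the assumptions in (iii) and (iv) can be one-sided. Universality theorems for planted models \cite{DAM17,Kunisky25} also replace a channel by a Gaussian one, but they are asymptotic and concern observations that are individually weak.

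To pass from priors to procedures we use the minimax theorem in the following form. In a dominated experiment, let $r$ be a real function of the parameter, and suppose that every finitely supported prior has Bayes risk at most its average of $r$. Then some procedure has risk at most $r$ at every parameter. Indeed, tests, or estimators clipped to an interval containing the values of the target, form a weakly compact convex subset of an $L_2$ space. Each risk is convex and norm continuous on this set, hence weakly lower semicontinuous, so Fan's theorem \cite{Fan53} applies. The white noise model is dominated by the law with zero drift.

We also note that a concave cost satisfies $\sS\Phi\le\Phi$ by Jensen's inequality. Hence $\sS^k\Phi$ is nonincreasing in $k$, and
\begin{equation}\label{eq:depoisson}
\Prb(\Poi(\lambda)\le n)\,\sS^n\Phi\ \le\ \Pi_\lambda\Phi\ \le\ \sS^n\Phi+\Prb(\Poi(\lambda)<n)\,\Phi .
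\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:test} and~\ref{thm:compare} assuming Proposition~\ref{prop:main}]
Let $\Aff(\sE)$ be the supremum of $\sE\rho(\pi_0+\pi_1)$ over finitely supported priors on the two hypotheses. The smallest sum of the two errors in testing a density $u$ against a density $v$ is $\int\min(u,v)$, and by Cauchy--Schwarz
\[
\int\min(u,v)\le\int\sqrt{uv}\le\Bigl(2\int\min(u,v)\Bigr)^{1/2}.
\]
Apply the minimax theorem to the sum of the two errors, indexed by a null and an alternative. The first inequality then shows that some test succeeds in $\sE$ whenever $\Aff(\sE)\le1/3$.

Conversely, suppose that a test succeeds in $\sE$. By Hoeffding's inequality, the majority of $150$ independent repetitions errs with probability at most $e^{-25/3}$. The second inequality gives
\begin{equation}\label{eq:amplify}
\Aff(\sE^{150})\le2e^{-25/6}\le1/30 .
\end{equation}
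By Chebyshev's inequality, $\Prb(\Poi(300n)<150n)\le1/75$ for $n\ge1$. By Markov's inequality, $\Prb(\Poi(\lambda)\le\lceil2\lambda\rceil)\ge1/2$. Together with \eqref{eq:depoisson} and \eqref{eq:amplify}, these give, in any sampling model,
\begin{equation}\label{eq:twofacts}
\Aff(\Pi_{300n^\star})\le1/20\quad\text{if }n^\star<\infty,
\qquad
\Aff(\sS^{\lceil2\lambda\rceil})\le2\Aff(\Pi_\lambda).
\end{equation}

For Theorem~\ref{thm:test}(a), suppose that a test succeeds at precision $t$. Part (ii) of the proposition and \eqref{eq:amplify} give $\Aff(\Pi_{150Bt})\le\Aff(\sG_{150t})\le1/30$. By \eqref{eq:twofacts}, $n^\star\le\lceil300Bt\rceil\le300Bt+1$, and we let $t$ decrease to $t^\star$.

For (b) and (c) we may assume $n^\star<\infty$. Part (iii) with $\lambda=300n^\star$ gives
\[
\Aff(\sG_{1200n^\star/b})\le1/20,
\qquad
\Aff(\sG_{45000(n^\star)^2})\le e/20,
\]
respectively, and both numbers are below $1/3$. Optimality is shown in Appendix~\ref{app:limits}.

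For Theorem~\ref{thm:compare}, assume $n_P^\star<\infty$. Part (iv) gives $\Aff(\Pi^Q_{300n_P^\star/\kappa})\le1/20$. By \eqref{eq:twofacts}, $\lceil600n_P^\star/\kappa\rceil$ samples from $Q_\theta$ suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est} assuming Proposition~\ref{prop:main}]
For finite $\Theta$ and $T\in\mathbb R^\Theta$, define the concave cost $M_p(w)=\min_{a}\sum_\theta w_\theta|T_\theta-a|^p$. We first prove that
\begin{equation}\label{eq:lp}
\text{if }\sE V_U\le\sF V_U\text{ for all }U\in\mathbb R^\Theta,
\quad\text{then}\quad
\sE M_p\le c_p\,\sF M_p .
\end{equation}
For $p=2$ there is nothing to prove. Let $p>1$. For $x<y$ put $u_x=w(T\le x)$ and $v_y=w(T\ge y)$, and define
\[
J(w)=p(p-1)\iint_{x<y}(y-x)^{p-2}\,\frac{u_xv_y}{u_x+v_y}\dd x\dd y,
\]
with $0/0=0$. The fraction equals $V_U(w')$, where $U=\one\{T\ge y\}$ and $w'$ is obtained from $w$ by setting the weights with $x<T_\theta<y$ to zero. Setting weights to zero commutes with multiplying them by likelihoods. The hypothesis of \eqref{eq:lp} and Fubini therefore give $\sE J\le\sF J$.

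We now compare $J$ with $M_p$. By homogeneity take $|w|=1$, and let $T,T'$ be the values at two independent draws from $w$. Since $u_x+v_y\le1$, the fraction is at least $\Prb(T\le x,\,T'\ge y)$. Integrating,
\[
J(w)\ge\E(T'-T)_+^p=\tfrac12\E|T-T'|^p\ge\tfrac12M_p(w).
\]
For the other direction, fix $a\in\mathbb R$. On the region $x+y\ge2a$, bound the fraction by $v_y$. Integrating first over $x\in[2a-y,y)$, this region contributes at most
\[
\int_a^\infty p\,\bigl(2(y-a)\bigr)^{p-1}v_y\dd y=2^{p-1}\E(T-a)_+^p .
\]
On the remaining region, bounding the fraction by $u_x$ gives $2^{p-1}\E(a-T)_+^p$ in the same way. Hence $J\le2^{p-1}M_p$, and
\[
\sE M_p\le2\,\sE J\le2\,\sF J\le2^p\,\sF M_p .
\]
The case $p=1$ follows because $M_p\to M_1$ uniformly on $\{|w|=1\}$ as $p$ decreases to $1$. This proves \eqref{eq:lp}.

Combining \eqref{eq:lp} with parts (i) and (ii) of the proposition and with \eqref{eq:depoisson}, we obtain, under the respective assumptions,
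\[
\sG_{n/b}M_p\le c_p\,\sS^nM_p,
\qquad
\Prb(\Poi(Bt)\le n)\,\sS^nM_p\le c_p\,\sG_tM_p .
\]
Fix a finitely supported prior on $\F$. A Bayes estimator minimizes the posterior loss separately at each $z\in\mathcal Z$. Applying the last display to $(T_f(z))_f$ and integrating over $z$, we get the same inequalities for the Bayes risks of the whole target. The Bayes risk on each right-hand side is at most the average risk of the given estimator, which we may assume is clipped. The minimax theorem completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}

We cut both experiments into many independent pieces and exchange the pieces one at a time. All the other pieces affect an exchange only through the posterior weights. A comparison of single pieces is therefore enough, provided that it holds at every $w$. This is the hybrid argument behind the tensorization results cited above, written here for a single cost.

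Call $(\sE_s)_{s>0}$ a \emph{semigroup} if $\sE_s\sE_{s'}=\sE_{s+s'}$. We say that it \emph{reduces $\Phi$ at rate $D$} if $D$ is a bounded function on $\{|w|=1\}$ and
\[
\sup_{|w|=1}\bigl|\sE_s\Phi(w)-\Phi(w)+sD(w)\bigr|=o(s)\qquad\text{as }s\to0 .
\]

\begin{lemma}[Exchanging observations]\label{lem:exchange}
Let $\Phi$ be a cost.
\begin{enumerate}
\item[(a)] If $\sE\Phi\le\gamma\,\sF\Phi+\varepsilon|\cdot|$ with $\gamma\ge1$ and $\varepsilon\ge0$, then $\sE^k\Phi\le\gamma^k(\sF^k\Phi+k\varepsilon|\cdot|)$ for all $k\ge1$.
\item[(b)] Let the semigroups $(\sE_s)$ and $(\sF_s)$ reduce $\Phi$ at rates $D_\sE$ and $D_\sF$. If $D_\sE\ge D_\sF-c\Phi$ for some $c\ge0$, then $\sE_1\Phi\le e^c\,\sF_1\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Experiments commute, preserve inequalities, and fix $|\cdot|$. Thus, for $1\le j\le k$,
\[
\sE^j\sF^{k-j}\Phi=\sE^{j-1}\sF^{k-j}(\sE\Phi)\le\gamma\,\sE^{j-1}\sF^{k-j+1}\Phi+\varepsilon|\cdot| .
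\]
Chaining these inequalities proves (a).

For (b), put $s=1/k$. Uniformly on $\{|w|=1\}$,
\[
\sE_s\Phi\le(1+cs)\Phi-sD_\sF+o(s)=(1+cs)\,\sF_s\Phi+o(s).
\]
By homogeneity, (a) applies to $\sE_s$ and $\sF_s$ with $\gamma=1+c/k$ and $\varepsilon=o(1/k)$. Now let $k\to\infty$.
\end{proof}

The error term vanishes in the limit, so it may depend in any way on the finite family. This is why no measure of the size of the class appears in the results.

It remains to compute the rates. For $|w|=1$, put
\[
\bar f=\sum_\theta w_\theta f_\theta,\qquad
\bar T=\sum_\theta w_\theta T_\theta,\qquad
C=\sum_\theta w_\theta(T_\theta-\bar T)f_\theta .
\]
If $\rho(w)>0$, let $\pi_j$ be $w$ conditioned on $\Theta_j$, and put $\bar f_j=\sum_\theta\pi_{j,\theta}f_\theta$ and $\Delta=\bar f_0-\bar f_1$. If $\rho(w)=0$, then $\sE\rho(w)=0$ for every $\sE$, and the rates for $\rho$ below are read as zero.

\begin{lemma}[Rates]\label{lem:rates}
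The semigroup $(\Pi_s)$ reduces $V_T$ and $\rho$ at the rates
\[
\int\frac{C^2}{\bar f}\dd\mu
\qquad\text{and}\qquad
\rho(w)\,h(\bar f_0,\bar f_1).
\]
This holds for any finite family of densities. If the densities lie in $L_2(\mu)$, then $(\sG_s)$ reduces $V_T$ and $\rho$ at the rates
\[
\|C\|^2
\qquad\text{and}\qquad
\rho(w)\,\|\Delta\|^2/8 .
\]
\end{lemma}

\begin{proof}
For an experiment with densities $q_\theta$, write $\bar q_j=\sum_\theta\pi_{j,\theta}q_\theta$. The law of total variance and the definition of $h$ give, for $|w|=1$,
\begin{equation}\label{eq:onestep}
\sE V_T(w)=V_T(w)-\int\frac{\bigl(\sum_\theta w_\theta(T_\theta-\bar T)q_\theta\bigr)^2}{\sum_\theta w_\theta q_\theta}\dd m,
\qquad
\sE\rho(w)=\rho(w)\bigl(1-h(\bar q_0,\bar q_1)\bigr).
\end{equation}
Every cost satisfies $\Phi\le K|\cdot|$ for some $K$, and then $0\le\sS^k\Phi\le K|\cdot|$ for all $k$. Hence $\Pi_s\Phi=\Phi-s(\Phi-\sS\Phi)+O(s^2)$ uniformly on $\{|w|=1\}$. The Poisson rates follow from \eqref{eq:onestep} with $q_\theta=f_\theta$.

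For $\sG_s$, the likelihood ratios with respect to the law with zero drift are, under that law,
\[
L_\theta=\exp\bigl(\sqrt s\,W(f_\theta)-s\|f_\theta\|^2/2\bigr),
\qquad\text{so that}\qquad
\E L_\theta L_{\theta'}=\exp\bigl(s\langle f_\theta,f_{\theta'}\rangle\bigr).
\]
Let $\delta=\max_\theta e^{|\log L_\theta|}-1$. For $s\le1$ we have $\delta\le\sqrt s\,\Gamma e^\Gamma$, where $\Gamma=\max_\theta(|W(f_\theta)|+\|f_\theta\|^2/2)$. Since $\Theta$ is finite, $\E\delta^3=O(s^{3/2})$.

Take coefficients with $\sum_\theta a_\theta=0$ and $\sum_\theta|a_\theta|\le K$, and put $U=\sum_\theta a_\theta L_\theta$. Then $|U|\le K\delta$ and
\[
\E U^2=\sum_{\theta,\theta'}a_\theta a_{\theta'}\exp\bigl(s\langle f_\theta,f_{\theta'}\rangle\bigr)
=s\Bigl\|\sum_\theta a_\theta f_\theta\Bigr\|^2+O(s^2).
\]
Any random variable $Z$ with $\min_\theta L_\theta\le Z\le\max_\theta L_\theta$ satisfies $|1/Z-1|\le\delta$. Consequently,
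\begin{equation}\label{eq:expansion}
\E\frac{U^2}{Z}=s\Bigl\|\sum_\theta a_\theta f_\theta\Bigr\|^2+O(s^{3/2}),
\end{equation}
where the implied constant depends only on $K$ and on the family.

For $V_T$, apply \eqref{eq:expansion} with $a_\theta=w_\theta(T_\theta-\bar T)$ and $Z=\sum_\theta w_\theta L_\theta$. For $\rho$, write $\bar L_j=\sum_\theta\pi_{j,\theta}L_\theta$ and apply it with $a=\pi_0-\pi_1$ and $Z=(\bar L_0^{1/2}+\bar L_1^{1/2})^2/4$. With this choice $h(\bar L_0,\bar L_1)=\frac18\E[U^2/Z]$. In both cases $K$ can be chosen independently of $w$, and \eqref{eq:onestep} gives the stated rates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) Fix a prior $w$, and let $g(X)$ be the posterior mean of $T$ given one sample $X$. The function $g$ is bounded. Put $\bar g=\int g\dd\mu$, and consider the estimator $\bar g+Y(g-\bar g)$ at precision $1/b$. Under $\theta$ its mean is $\bar g+\langle f_\theta,g-\bar g\rangle=\E_\theta g(X)$. Its variance is
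\[
b\|g-\bar g\|^2=\min_a\int(g-a)^2\,b\dd\mu\le\min_a\int(g-a)^2f_\theta\dd\mu=\operatorname{Var}_\theta g(X).
\]
It has the same bias as $g(X)$ and no larger variance, so $\sG_{1/b}V_T(w)\le\sS V_T(w)$. By homogeneity this holds at every $w$. Lemma~\ref{lem:exchange}(a) with $\gamma=1$ and $\varepsilon=0$ proves (i).

In the other parts we apply Lemma~\ref{lem:exchange}(b). The semigroups $(\Pi_{\lambda s})_s$ and $(\sG_{ts})_s$ have the rates of Lemma~\ref{lem:rates} multiplied by $\lambda$ and $t$. We also use the identity
\begin{equation}\label{eq:hformula}
h(\bar f_0,\bar f_1)=\frac12\int\frac{\Delta^2}{(\bar f_0^{1/2}+\bar f_1^{1/2})^2}\dd\mu .
\end{equation}

(ii) Every mixture of the densities is at most $B$. Hence
\[
Bt\int\frac{C^2}{\bar f}\dd\mu\ge t\|C\|^2,
\qquad
Bt\,h(\bar f_0,\bar f_1)\ge t\,\frac{\|\Delta\|^2}{8},
\]
and the lemma applies to both costs with $c=0$.

(iii) If $\bar f_0\ge b$, the denominator in \eqref{eq:hformula} is at least $b$. Thus $\lambda h(\bar f_0,\bar f_1)\le(4\lambda/b)\|\Delta\|^2/8$, and the lemma applies with $c=0$. In general, $(\sqrt u-\sqrt v)^2\le|u-v|$ and $\mu$ is a probability measure, so
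\[
\lambda h(\bar f_0,\bar f_1)\le\frac\lambda2\int|\Delta|\dd\mu\le\frac\lambda2\|\Delta\|\le\frac{\lambda^2}{2}\cdot\frac{\|\Delta\|^2}{8}+1 .
\]
After multiplying by $\rho(w)$, the lemma applies with $c=1$.

(iv) The two rates are $(\lambda/\kappa)\rho(w)h(Q_{\pi_0},Q_{\pi_1})$ and $\lambda\rho(w)h(P_{\pi_0},P_{\pi_1})$. By \eqref{eq:hellinger} the first is at least the second, and the lemma applies with $c=0$.
\end{proof}

\appendix

\section{Estimating the best error of a hypothesis class}\label{app:applications}

Let $D$ be a known distribution of instances, and let labels $y\in\{-1,1\}$ have an arbitrary unknown conditional mean $\eta(x)\in[-1,1]$. The best error in a nonempty class $\mathcal H$ of classifiers is
\[
\opt(\eta)=\frac12-\frac12\sup_{g\in\mathcal H}\int g\,\eta\dd D .
\]
Estimating such quantities from too few examples to learn is the subject of \cite{KongValiant18}. Let $\Riid(n)$ be the minimax squared error for $\opt(\eta)$ from $n$ labeled examples. Let $\Rwn(t)$ be the minimax squared error when $\eta$ is observed in white noise on $L_2(D)$ with precision $t$. The next bound needs no condition on the label noise.

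\begin{corollary}
For every $D$, every $\mathcal H$, and every $n\ge1$,
\[
\tfrac14\Rwn(n/2)\le\Riid(n)\le2\Rwn(n/2).
\]
\end{corollary}

\begin{proof}
Let $\mu$ be the product of $D$ and the uniform distribution on labels. An example has density $1+y\eta(x)\le2$. The map $\eta\mapsto y\eta(x)$ is a linear isometry into $L_2(\mu)$, so observing this density in white noise is equivalent to observing $\eta$. The upper bound is Theorem~\ref{thm:est}(b) with $B=2$.

For the lower bound, restrict to $|\eta|\le1/2$ and apply Theorem~\ref{thm:est}(a) with $b=1/2$. Observing $\eta$ at precision $2n$ is the same as observing $2\eta$ at precision $n/2$. Also $\opt(\eta)-\frac12=\frac12(\opt(2\eta)-\frac12)$. The restricted white noise risk therefore equals $\frac14\Rwn(n/2)$.
\end{proof}

Exact constants can transfer too, even with a bounded number of examples per instance. Cai and Low \cite{CaiLow11} proved the following for each fixed $M>0$. Given independent $Z_i\sim\mathcal N(\theta_i,1)$, $i\le N$, with $|\theta_i|\le M$, the minimax squared error for $N^{-1}\sum_i|\theta_i|$ is $(1+o(1))\beta_*^2M^2\ell_N^2$. Here $\ell_N=\log\log N/\log N$, and $\beta_*\approx0.2802$ is Bernstein's constant.

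\begin{corollary}
Let $D$ be uniform on $N$ points and let $\mathcal H$ contain all classifiers, so that $\opt$ is the Bayes error. If $N\to\infty$ and $n/N$ stays between two positive constants, then
\[
\Riid(n)=(1+o(1))\,\frac{\beta_*^2}{4}\left(\frac{\log\log N}{\log N}\right)^2 .
\]
\end{corollary}

\begin{proof}
Here $\opt(\eta)=\frac12-\frac1{2N}\sum_i|\eta_i|$. At precision $M^2N$ the white noise model consists of independent variables $Z_i\sim\mathcal N(M\eta_i,1)$. Over the class $|\eta|\le r$, its minimax risk is thus $(1+o(1))\beta_*^2r^2\ell_N^2/4$, whatever the fixed value of $M$. By monotonicity, the same holds for any precision $t$ with $t/N$ between two positive constants.

For the upper bound, take $r=1$ and use Theorem~\ref{thm:est}(b) with $B=2$ and $t=n/4$, noting that $\Prb(\Poi(n/2)\le n)\to1$. For the lower bound, fix $r<1$ and use Theorem~\ref{thm:est}(a) with $b=1-r$. Then let $r$ increase to $1$.
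\end{proof}

\section{Limits of the results}\label{app:limits}

\paragraph{Optimality of Theorem~\ref{thm:test}.}
For two simple hypotheses with $h(f_0,f_1)\le1/2$, we have $n^\star\asymp1/h(f_0,f_1)$ and $t^\star\asymp\|f_0-f_1\|^{-2}$.

For (a), let $B\ge2$ and $0<\varepsilon\le1/2$, and give three points the masses $1/B$, $1/B$, $1-2/B$. Take $f_0=\frac B2(1,1,0)$ and $f_1=\frac B2(1+\varepsilon,1-\varepsilon,0)$. Then $n^\star\asymp\varepsilon^{-2}\asymp Bt^\star$.

For (b) and (c), let $\mu$ be uniform on two points, and take $f_0=(b,2-b)$ and $f_1=(b+\varepsilon,2-b-\varepsilon)$ with $0\le b\le1$ and $0<\varepsilon\le1/2$. Then $n^\star\asymp(b+\varepsilon)/\varepsilon^2$ and $t^\star\asymp\varepsilon^{-2}$. This matches (b) when $\varepsilon\le b$, and (c) when $\varepsilon\ge b$.

\paragraph{Some restriction on the loss is necessary.}
Let $\mu$ be uniform on $\{1,\dots,N\}\times\{-1,1\}$, and for $\sigma\in\{-1,1\}^N$ put
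\begin{equation}\label{eq:example}
f_\sigma(i,y)=1+\sigma_iy/2 .
\end{equation}
Consider the task of naming any pair $(i,y)$ with $\sigma_i=y$. A single sample is a correct answer with probability $3/4$. White noise provides independent variables $Z_i\sim\mathcal N(a\sigma_i,1)$ with $a=\frac12\sqrt{t/N}$. Under the uniform prior, $\E[\sigma_i\mid Z]=\tanh(aZ_i)$. The probability of a correct answer is therefore at most
\[
\frac12+\frac a2\,\E\max_i|Z_i|\le\frac12+\frac a2\Bigl(a+\sqrt{2\log(2N)}\Bigr),
\]
which tends to $1/2$ when $t=o(N/\log N)$. In this range white noise cannot simulate even one sample, although \eqref{eq:sandwich} holds with $b=1/2$ and $B=3/2$.

\paragraph{The square root drift does not work.}
Nussbaum's equivalence uses the drift $\sqrt f$, which stabilizes the variance. Theorem~\ref{thm:test}(a) is false for that model. To see this, test $f\equiv1$ against the family \eqref{eq:example}. Since $\int\sqrt{f_\sigma}\dd\mu<0.97$ for every $\sigma$, one linear statistic succeeds at constant precision when the drift is $\sqrt f$. With samples and the uniform prior on $\sigma$, the two hypotheses give the same law to the data unless some index $i$ is repeated. Hence $n^\star=\Omega(\sqrt N)$.

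\paragraph{What is not proved.}
The transferred procedures come from the minimax theorem, and we give no bound on their running time. We also do not know whether Theorem~\ref{thm:est} extends, up to constant factors, to the expected loss in an arbitrary metric.

\end{document}
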